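# Retraining with Predicted Hard Labels Increases Accuracy in Every Dimension above a Sharp Separation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier fitted to noisy labels can be refitted to its own hard predictions. Das et al. (2025) studied this in a separable Gaussian mixture with $n$ samples, dimension $d$ and label flipping probability $p$. They concluded that retraining improves accuracy when $p$ is near $1/2$ and $n$ lies roughly between $d\log d/(1-2p)^2$ and $d^2/(1-2p)^2$. We replace this window by a sharp condition on the class separation $\gamma$. For isotropic feature noise of variance $\lambda$, if $(1-2p)\gamma^2>\lambda\log\frac{1-p}{p}$, then retraining strictly improves accuracy for *every* $d\ge2$ and *every* $n$ above a constant. This threshold cannot be lowered. We also find the sharp threshold for consensus-based retraining, which is strictly smaller. For arbitrary covariance and separation, we give a two-sided finite-sample error bound. It shows that, with enough data, full retraining performs like training on $n$ clean labels and consensus-based retraining like training on $(1-p)n$ clean labels.

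## 1. Introduction

Suppose a classifier is trained on features $x_i$ with noisy labels $\widehat y_i$, and then predicts hard labels $\widetilde y_i$ for the same features. Das et al. (2025) consider two ways of reusing these predictions.

(i) **Full retraining** fits the classifier again to all pairs $(x_i,\widetilde y_i)$.

(ii) **Consensus-based retraining** fits it only to the pairs with $\widetilde y_i=\widehat y_i$.

Write $\rho=1-2p$. Their main result (Theorem 4.9 and Remark 4.10 there) concerns full retraining when the noise covariance has eigenvalues of order $\lambda$. It states that, as $n,d\to\infty$, accuracy improves if $p$ is close enough to $1/2$ and

$$
\frac{\lambda^2 d}{\gamma^4\rho^2}\log\frac{\lambda^2 d}{\gamma^4\rho^2}\ \lesssim\ n\ \lesssim\ \frac{\lambda^2d^2}{\gamma^4\rho^2}. \tag{1.1}
$$

They suggest that the upper limit may be an artifact and that the lower limit is tight up to logarithms. They leave consensus-based retraining open.

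For well-separated classes, neither limit is needed. Consider the apparently worst case, $d\gg n$. The initial classifier then memorizes almost all of its labels, and overrules a label only rarely. Retraining helps if the overruled labels are wrong often enough to pay for the noise that changing them adds. This tradeoff depends on $\gamma$ and $p$, but asymptotically not on $n$ or $d$. Dropping a sample adds less noise than reversing its label, so the consensus rule needs less separation.

Our **main contributions** are the following.

**(a)** For isotropic noise, retraining improves accuracy for all $d\geq 2$ and all $n\ge n_0$ if $\gamma^2/\lambda$ exceeds

$$
\Gamma_\omega(\rho):=\frac{\operatorname{artanh}\rho+\operatorname{artanh}(\omega\rho)}{\rho}, \tag{1.2}
$$

where $\omega=1$ for full retraining and $\omega=1/2$ for consensus-based retraining. The constant $n_0$ does not depend on $d$ and stays bounded as $p\to1/2$. Theorem 4.7 proves this and also covers anisotropic noise. Theorem 4.8 shows that (1.2) is optimal.

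**(b)** For any covariance and separation, Theorem 4.3 bounds the error of both procedures from above and below. Corollary 4.4 deduces an exponential improvement over initial training. It holds for every $p\in(0,1/2)$, has no upper limit on $n$, and removes $d$ and $\rho$ from the logarithm in (1.1).

**(c)** The error bound in Theorem 4.9 of Das et al. does not hold throughout its stated range (Remark 4.9). Our proofs do not use it, and they recover the improvement in the window (1.1).

## 2. Related Work

**Retraining.** Besides Das et al. (2025), the closest work is Javanmard et al. (2025). They analyze an approximate message passing version of retraining when $d/n$ tends to a positive constant. They find the optimal rule for combining predictions with given labels, and give sufficient conditions for that rule to help. Their iteration has memory corrections that remove a sample's influence on its own prediction, and their theorem requires Lipschitz rules. We study the uncorrected hard-label procedures, with no relation between $n$ and $d$.

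**Self-training.** Oymak and Gulcu (2020) and Frei et al. (2022) analyze pseudo-labeling in mixture models using fresh unlabeled data. We follow the former in tracking a signal-to-noise ratio of the averaging classifier. Memorization, which determines (1.2), does not arise with fresh data.

**Self-distillation.** Das and Sanghavi (2023) study soft predictions under label noise. Takanami et al. (2025) treat soft and hard predictions in noisy Gaussian mixtures by the non-rigorous replica method, with $n$ proportional to $d$. They observe performance close to that of clean labels when $n/d$ is large. Theorem 4.3 proves a statement of this kind in the present model.

**Proof techniques.** Our Gaussian conditioning is a two-step instance of the method of Bolthausen (2014) and Bayati and Montanari (2011). Bounding the noise uniformly over small sets of misclassified points is an idea from the analysis of Lloyd's algorithm (Lu and Zhou, 2016).

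## 3. Preliminaries

**Notation.** The standard normal density and CDF are $\phi$ and $\Phi$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|X\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}\|X\|_{L^q}$. Positive constants $c,C$ may change between lines.

Besides the inequalities of Hoeffding and Bernstein, we use four standard facts.

**(F1)** If $g$ is a standard Gaussian vector, then $\mathbb P(\|Mg\|>\|M\|_F+\|M\|\sqrt{2s})\le e^{-s}$.

**(F2)** For real $s$, $\max(s,0)\le\phi(s)/\Phi(-s)\le\max(s,0)+1$.

**(F3)** If $\psi$ is nondecreasing, then $\mathbb E[X\psi(X)]\ge\mathbb EX\,\mathbb E\psi(X)$.

**(F4)** Let $X_i$ be i.i.d. in $\mathbb R^2$, and let $H$ range over half-planes. There is an absolute constant $C$ such that
$$
\Big\|\sup_H\Big|\frac1n\sum_{i}\psi(X_i)1_H(X_i)-\mathbb E[\psi(X_1)1_H(X_1)]\Big|\Big\|_{L^2}\le \frac{C\|\psi(X_1)\|_{L^2}}{\sqrt n}
$$
(van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

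## 4. Full and Consensus-Based Retraining under Label Noise: Theoretical Analysis

**Problem setting.** We use the model of Das et al. A sample with label $y\in\{\pm1\}$ has features
$$
x=y(1+u)\mu+\Sigma^{1/2}z\in\mathbb R^d,\qquad d\ge2 .
$$
Here $y,u,z$ are independent, $z\sim\mathcal N(0,I_d)$, $u\ge0$ and $\|u\|_{\psi_2}\le1$. The separation is $\gamma=\|\mu\|>0$. The covariance $\Sigma$ has rank $d-1$ and satisfies $\Sigma\mu=0$. Its extreme nonzero eigenvalues are $\lambda_{\min}$ and $\lambda_{\max}$. We call the noise *isotropic* if both equal $\lambda$.

We observe $n$ independent pairs $(x_i,\widehat y_i)$. Here $\widehat y_i=\xi_iy_i$, and the independent signs $\xi_i$ equal $-1$ with probability $p\in(0,1/2)$. Put
$$
\rho=1-2p,\qquad T_j=\operatorname{tr}\Sigma^j,\qquad a=\gamma(1+u),\qquad m=\mathbb Ea .
$$
Then $\gamma\le m\le2\gamma$ and $\mathbb Ea^2\le5\gamma^2$.

The population error is $\mathsf{err}(\widehat\theta)=\mathbb P(\operatorname{sign}\langle x,\widehat\theta\rangle\ne y)$, taken over the training set and a fresh test point. The accuracy is $\mathsf{acc}=1-\mathsf{err}$.

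### 4.1. Initial Training

The initial classifier is $\widehat\theta_0=\frac1n\sum_i\widehat y_ix_i$. We compare classifiers through a reference error and its exponent:
$$
\Psi(r)=\mathbb P\big(r\sqrt n\,ma+z^{\mathsf T}\Sigma g<0\big),\qquad
\mathcal E(r)=\min\Big\{\frac{r^2n\gamma^4}{T_2},\ \frac{r\sqrt n\gamma^2}{\lambda_{\max}}\Big\}.
$$
Here $a,z,g$ are independent and $g\sim\mathcal N(0,I_d)$. Thus $\Psi(r)$ is the error obtained by averaging $r^2n$ *correctly labeled* samples, with the component along $\mu$ replaced by its mean.

**Lemma 4.1 (Reference error).** *There are absolute constants $c_0,C_0>0$ such that, if $\mathcal E(r)\ge1$ and $0<\delta\le1$, then*
$$
e^{-C_0\mathcal E(r)}\le\Psi(r)\le2e^{-c_0\mathcal E(r)},\qquad
\Psi((1+\delta)r)\le2e^{-c_0\delta\mathcal E(r)}\Psi(r).
$$

**Theorem 4.2 (Error of initial training).** *For all parameter values, $\mathsf{err}(\widehat\theta_0)\ge\frac12\Psi(\rho+4/\sqrt n)$.*

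Both are proved in Appendix B. Informally, initial training extracts at most about $\rho^2n$ clean samples' worth of information.

### 4.2. Retraining with Many Samples

Let $\widetilde y_i=\operatorname{sign}\langle x_i,\widehat\theta_0\rangle$. For $\omega\in\{1/2,1\}$, define
$$
\widehat\theta_\omega=\frac1n\sum_i\big((1-\omega)\widehat y_i+\omega\widetilde y_i\big)x_i .
$$
Then $\widehat\theta_1$ is full retraining. Up to a positive factor, $\widehat\theta_{1/2}$ is consensus-based retraining. Set $r_1=1$ and $r_{1/2}=\sqrt{1-p}$.

**Theorem 4.3 (Error of retraining).** *For every $\delta\in(0,1/2]$ there is $C=C(\delta)$ with the following property. Suppose that $1\le L\le\mathcal E(1)/\delta$ and*
$$
n\rho^2\ge CL,\qquad n\rho\gamma^2\ge CT_1,\qquad
n\rho^2\gamma^4\ge C(T_2+\lambda_{\max}^2L)\log\Big(e+\frac{\lambda_{\max}^2L}{\gamma^4}\Big). \tag{4.1}
$$
*Then, for $\omega\in\{1/2,1\}$,*
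$$
\Psi((1+\delta)r_\omega)-7e^{-L}\ \le\ \mathsf{err}(\widehat\theta_\omega)\ \le\ \Psi((1-\delta)r_\omega)+7e^{-L}.
$$

**Corollary 4.4 (Exponential improvement).** *For every $p_0>0$ there is $C=C(p_0)$ such that, if $p\in[p_0,1/2)$ and*
$$
\mathcal E(\rho)\ge C\log(e+\lambda_{\max}/\gamma^2),\qquad n\rho^2\ge C\mathcal E(\rho),\qquad n\rho\gamma^2\ge CT_1, \tag{4.2}
$$
*then $\mathsf{err}(\widehat\theta_\omega)\le e^{-\mathcal E(\rho)/C}\,\mathsf{err}(\widehat\theta_0)$ for $\omega\in\{1/2,1\}$.*

The proofs are in Appendix C.

**Remark 4.5 (Range of $n$).** Each condition in (4.2) holds for all sufficiently large $n$. When $\gamma^2\asymp\lambda_{\min}\asymp\lambda_{\max}$, they reduce to $n\gtrsim d/\rho^2$.

The corollary also covers the window (1.1) for general $\gamma$. The first condition follows from (1.1) with a large enough constant at its lower end. The second holds when $\gamma^4\le c\lambda^2d$, which the comparison of bounds by Das et al. also needs. The third is, up to a constant, a hypothesis of their error bound.

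**Remark 4.6 (Sample complexity).** Suppose that $\gamma^2\asymp\lambda_{\min}\asymp\lambda_{\max}$ and that $L$ is large. By Lemma 4.1 and Theorem 4.2, initial training needs $n\gtrsim(d+L)L/\rho^2$ to reach error $e^{-L}$. By Theorem 4.3, either form of retraining reaches it once
$$
n\gtrsim(d+L)\Big(L+\frac{\log L}{\rho^2}\Big).
$$
If $p$ is fixed and $n/d\to\infty$, we may take $L=\mathcal E(1)/\delta$ in Theorem 4.3. For small $\delta$, the remainders are then negligible relative to the main terms. The effective number of clean samples is therefore $(1+o(1))n$ for full retraining and $(1+o(1))(1-p)n$ for consensus-based retraining.

### 4.3. Retraining in Every Dimension

Define
$$
\bar\lambda=T_2/T_1,\qquad\Gamma=\gamma^2/\bar\lambda,\qquad\chi=\lambda_{\max}/\bar\lambda .
$$
For isotropic noise, $\Gamma=\gamma^2/\lambda$ and $\chi=1$. The following is our main result.

**Theorem 4.7 (Improvement in every dimension).** *Fix the law of $u$ and numbers $K\ge1$ and $\kappa>0$. There is $n_0$, depending only on these, with the following property. Let $\omega\in\{1/2,1\}$, and suppose that $\lambda_{\max}/\lambda_{\min}\le K$, $\Gamma\le K$ and*
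$$
\tanh(\rho\Gamma-\operatorname{artanh}\rho)\ge(\chi-1+\omega+\kappa)\rho. \tag{4.3}
$$
*Then $\mathsf{acc}(\widehat\theta_\omega)>\mathsf{acc}(\widehat\theta_0)$ for every $n\ge n_0$ and every $d\ge2$.*

For isotropic noise, (4.3) holds for some $\kappa>0$ exactly when $\Gamma>\Gamma_\omega(\rho)$. For general covariance, fix any ratio $\gamma^2/\lambda_{\max}>1+\omega$. Then (4.3) holds, with a fixed $\kappa$, for all $p$ close enough to $1/2$.

**Theorem 4.8 (Sharpness).** *Let the noise be isotropic and let $\omega\in\{1/2,1\}$.*

*(i) Fix $p$ and $\Gamma<\Gamma_\omega(\rho)$. There are a law of $u$, with $u>0$ and $\|u\|_{\psi_2}=1$, and a constant $C$ such that $\mathsf{acc}(\widehat\theta_\omega)<\mathsf{acc}(\widehat\theta_0)$ whenever $n\ge C$ and $d\ge Cn$.*

*(ii) Fix $\Gamma$ and the law of $u$, with $\Gamma\,\mathbb E(1+u)^2<1$. There is $C$ such that $\mathsf{acc}(\widehat\theta_\omega)<\mathsf{acc}(\widehat\theta_0)$ whenever $\rho\le1/C$, $d\ge C$ and $C\le n\le d/(C\rho^2)$.*

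The proofs are in Appendices D and E. Part (i) shows that (1.2) cannot be lowered. Part (ii) shows that, without a separation condition, the order $d/\rho^2$ in Remark 4.5 is optimal.

**Technical challenges.** Separate bounds on the two errors are too coarse to prove Theorem 4.7, for two reasons.

**(i)** When $d\gg n$, the errors differ by an amount exponentially small in $d/n$. We therefore expand their *difference*, and bound every remainder relative to the probability that one label is overruled.

**(ii)** When $n\rho^2\ll1$, the mean signal is smaller than its fluctuations. We use a sign symmetry to transfer estimates from $\rho=n^{-1/2}$ to all smaller $\rho$.

**Remark 4.9 (Size of the gain, and a correction).** Take isotropic noise with $\Gamma$ and the law of $u$ fixed, and let $1\ll d\ll n\ll d/\rho^2$. By Lemma D.2, both accuracies tend to $1/2$, and retraining multiplies the advantage over random guessing by a constant:
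$$
\frac{\mathsf{acc}(\widehat\theta_\omega)-1/2}{\mathsf{acc}(\widehat\theta_0)-1/2}\longrightarrow\Gamma\,\mathbb E(1+u)^2 .
$$
In particular, $\mathsf{err}(\widehat\theta_1)\to1/2$ for $\gamma=\lambda=1$, $\rho=d^{-1/2}$ and $n=\lceil d^{7/4}\rceil$.

These parameters satisfy the hypotheses of Theorem 4.9 of Das et al. Its upper bound has leading term $\frac n2\exp(-(1+o(1))\rho n/(8d))$ and tends to zero, so it cannot hold as stated. The difficulty is in the proof of their Lemma F.1, where an exponential moment of a sum over dependent pairs is bounded by a product over those pairs.

## 5. Consequences for Label DP Training

Binary randomized response (Warner, 1965) gives $\epsilon$-label differential privacy (DP) with $p=1/(1+e^\epsilon)$, so $\rho=\tanh(\epsilon/2)$. Retraining is post-processing and preserves this guarantee. For isotropic noise, the threshold for full retraining becomes
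$$
\gamma^2/\lambda>\epsilon\coth(\epsilon/2).
$$
The table evaluates (1.2) for both procedures.

| $\epsilon$ | $\to0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| Full retraining | $2$ | $2.16$ | $2.63$ | $3.31$ |
| Consensus-based retraining | $1.5$ | $1.59$ | $1.84$ | $2.20$ |

Strictly between the two rows, consensus-based retraining helps in every dimension, while full retraining can hurt. With abundant data, full retraining is the better of the two, by Remark 4.6.

## 6. Conclusion

Above an explicit separation threshold, one round of retraining improves accuracy however the sample size compares with the dimension. The threshold is lower for the consensus rule, and with enough data full retraining matches training on clean labels.

Some questions remain. Our $n_0$ comes from a compactness argument and is not explicit. We prove sharpness only for isotropic noise, and we do not treat equality in the threshold. As in Das et al., the analysis concerns the averaging classifier and uniform label noise.

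## References

Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory* 57(2).

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics* 325.

Das, R., Dhillon, I. S., Epasto, A., Javanmard, A., Mao, J., Mirrokni, V., Sanghavi, S. and Zhong, P. (2025). Retraining with predicted hard labels provably increases model accuracy. *ICML*, PMLR 267:12509–12538. arXiv:2406.11206.

Das, R. and Sanghavi, S. (2023). Understanding self-distillation in the presence of label noise. *ICML*. arXiv:2301.13304.

Frei, S., Zou, D., Chen, Z. and Gu, Q. (2022). Self-training converts weak learners to strong learners in mixture models. *AISTATS*. arXiv:2106.13805.

Javanmard, A., Das, R., Epasto, A. and Mirrokni, V. (2025). Self-boost via optimal retraining: An analysis via approximate message passing. *NeurIPS*. arXiv:2505.15195.

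Lu, Y. and Zhou, H. H. (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.

Oymak, S. and Gulcu, T. C. (2020). Statistical and algorithmic insights for semi-supervised learning with self-training. arXiv:2006.11006.

Takanami, K., Takahashi, T. and Sakata, A. (2025). The effect of optimal self-distillation in noisy Gaussian mixture model. arXiv:2501.16226.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Warner, S. L. (1965). Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association* 60.

---

# Appendix

**Table of Contents**

- Appendix A: An Exact Representation of the Retrained Classifier
- Appendix B: Proofs of Lemma 4.1 and Theorem 4.2
- Appendix C: Proofs of Theorem 4.3 and Corollary 4.4
- Appendix D: Proof of Theorem 4.7
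- Appendix E: Proof of Theorem 4.8

## A. An Exact Representation of the Retrained Classifier

Let $k=d-1$. Take $\mu/\gamma$ as the first basis vector, and regard $\Sigma$ as a positive definite $k\times k$ matrix. Put $W_i=\xi_ia_i$ and $w=\mathbb EW_i=\rho m$, and let $W$ be a generic copy of $W_i$. After renaming $\widehat y_iz_i$ as $z_i$,
$$
\widehat y_ix_i=(W_i,\Sigma^{1/2}z_i),
$$
where the $z_i$ are i.i.d. $\mathcal N(0,I_k)$ and independent of $\mathcal W=(\xi_i,a_i)_{i\le n}$.

Let $I=\{i:\widetilde y_i\ne\widehat y_i\}$ be the set of overruled labels. Then $\widehat\theta_\omega=(B_\omega,\Sigma^{1/2}G_\omega)$, where
$$
B_0=\frac1n\sum_iW_i,\quad G_0=\frac1n\sum_iz_i,\quad
B_\omega=B_0-\frac{2\omega}n\sum_{i\in I}W_i,\quad G_\omega=G_0-\frac{2\omega}n\sum_{i\in I}z_i .
$$
Set $R_\omega=\|\Sigma G_\omega\|$ and $t_\omega=B_\omega/R_\omega$, also for $\omega=0$. Not all labels are overruled, since $\sum_i\langle\widehat y_ix_i,\widehat\theta_0\rangle>0$. So $G_\omega$ is one of finitely many nontrivial combinations of the $z_i$, and $R_\omega>0$ almost surely.

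The test margin $y\langle x,\widehat\theta_\omega\rangle$ is distributed as $aB_\omega+z^{\mathsf T}\Sigma G_\omega$. Hence
$$
\mathsf{err}(\widehat\theta_\omega)=\mathbb EF(t_\omega),\qquad F(s):=\mathbb E\Phi(-as). \tag{A.1}
$$

Finally, define
$$
v=\sqrt nG_0,\qquad \mathbf e=\frac{\Sigma v}{\|\Sigma v\|},\qquad P=I_k-\mathbf e\mathbf e^{\mathsf T},\qquad
\widehat\tau=\frac{v^{\mathsf T}\Sigma v}{nR_0},\qquad h_i=\langle z_i,\mathbf e\rangle .
$$
Since $\langle\widehat y_ix_i,\widehat\theta_0\rangle=R_0(h_i+t_0W_i)$, we have $I=\{i:h_i+t_0W_i<0\}$. Ties have probability zero.

**Lemma A.1.** *The data can be realized with $\zeta\sim\mathcal N(0,I_n)$ and $v'\sim\mathcal N(0,I_k)$ such that $\mathcal W,v,\zeta,v'$ are independent and*
$$
h_i=\widehat\tau+\zeta_i-\bar\zeta,\qquad
\Sigma G_\omega=(1-2\omega\widehat f)R_0\mathbf e+\omega\widehat b\,\Sigma\mathbf e+2\omega\sqrt{\frac{\widehat f(1-\widehat f)}n}\,\Sigma Pv'. \tag{A.2}
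$$
*Here $\bar\zeta=\frac1n\sum_i\zeta_i$, $\widehat f=|I|/n$ and $\widehat b=-\frac2n\sum_{i\in I}(\zeta_i-\bar\zeta)$.*

*Proof.* A Gaussian sample mean is independent of the residuals. So we may write $z_i=G_0+\tilde z_i-\frac1n\sum_j\tilde z_j$, with i.i.d. standard Gaussian $\tilde z_i$ independent of $(\mathcal W,v)$. Put $\zeta_i=\langle\tilde z_i,\mathbf e\rangle$. This gives the formula for $h_i$, and shows that $I$ is a function of $(\mathcal W,v,\zeta)$. Given these variables, the vectors $P\tilde z_i$ are i.i.d. $\mathcal N(0,P)$. Now
$$
\frac1n\sum_{i\in I}z_i=\widehat fG_0-\frac{\widehat b}2\mathbf e+\frac1n\sum_i(1_{\{i\in I\}}-\widehat f)P\tilde z_i ,
$$
and the last term is conditionally $\mathcal N(0,\widehat f(1-\widehat f)P/n)$. ∎

## B. Proofs of Lemma 4.1 and Theorem 4.2

Rescaling the features changes no prediction. In Appendices B and C we take $\lambda_{\max}=1$.

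**Proof of Lemma 4.1.** Write $S=r\sqrt n\gamma^2$, $\mathcal E=\min(S^2/T_2,S)$ and $X=r\sqrt n\,ma/\|\Sigma g\|$. Then $\Psi(r)=\mathbb E\Phi(-X)$.

Markov's inequality gives $\mathbb P(a\le4\gamma)\ge1/2$, and on this event $X\le8S/\|\Sigma g\|$. The Paley–Zygmund inequality gives $\mathbb P(\|\Sigma g\|^2\ge T_2/2)\ge1/12$. Projecting on a top eigenvector gives $\mathbb P(\|\Sigma g\|\ge\sqrt S)\ge2\Phi(-\sqrt S)$. Since $\mathcal E\geq1$,
$$
\Psi(r)\ge\max\Big\{\tfrac1{24}\Phi\big(-8S\sqrt{2/T_2}\big),\ \Phi(-\sqrt S)\Phi(-8\sqrt S)\Big\}\ge e^{-C_0\mathcal E}.
$$

Let $c=1/(8C_0+8)$. We have $X\ge S/\|\Sigma g\|$ and $S/\sqrt{c\mathcal E}\ge2\sqrt{T_2}$. So (F1) and $S\ge\mathcal E$ give
$$
\mathbb P(X^2<c\mathcal E)\le e^{-S^2/(8c\mathcal E)}\le e^{-\mathcal E}\Psi(r).
$$
On the complementary event, $\Phi(-X)\le e^{-c\mathcal E/2}$. On that event, (F2) also gives $\Phi(-(1+\delta)X)\le e^{-\delta X^2}\Phi(-X)\le e^{-c\delta\mathcal E}\Phi(-X)$. Taking expectations proves the two upper bounds with $c_0=c/2$. ∎

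**Proof of Theorem 4.2.** Since $\operatorname{Var}W\le5m^2$, Chebyshev's inequality gives $B_0\le m(\rho+4/\sqrt n)$ with probability at least $1/2$. Also, $B_0$ is independent of $R_0=\|\Sigma v\|/\sqrt n$. The claim follows from (A.1), because $F$ is decreasing. ∎

## C. Proofs of Theorem 4.3 and Corollary 4.4

**Proof of Theorem 4.3.** We show that few predicted labels are wrong, and then compare $\widehat\theta_\omega$ with the classifier obtained when none are wrong.

Let $J=\{i:\widetilde y_i\ne y_i\}$ and $\ell_i=\omega+(1-\omega)\xi_i\in\{0,1\}$. Then $\mathbb E\ell_i=r_\omega^2\ge1/2$ and
$$
\widehat\theta_\omega=\frac1n\sum_i\ell_iy_ix_i-\frac{2\omega}n\sum_{i\in J}y_ix_i,\qquad y_ix_i=(a_i,\Sigma^{1/2}\xi_iz_i). \tag{C.1}
$$
Put $\beta=c_1\min(1,\gamma^4/L)$. We choose $c_1$ small in terms of $\delta$, and then the constant $C$ in (4.1) large. The assumptions $L\le\mathcal E(1)/\delta$ and $n\ge L$ give
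$$
L(T_2+L)/n\le2\gamma^4/\delta^2,\qquad\beta n\ge c_1\delta^2L. \tag{C.2}
$$

*Step 1: concentration.* Write $\bar\ell=\frac1n\sum_i\ell_i$. Since $n\geq n\rho^2\ge CL$, the inequalities of Hoeffding and Bernstein show that, with probability at least $1-e^{-L}$,
$$
B_0\ge\frac{\rho\gamma}2,\qquad\frac1n\sum_ia_i^2\le6\gamma^2,\qquad
\Big|\frac{\bar\ell}{r_\omega^2}-1\Big|\le\frac\delta{20},\qquad
\Big|\frac{\sum_i\ell_ia_i}{nr_\omega^2m}-1\Big|\le\frac\delta{20}.
$$
By (F1), with probability at least $1-2e^{-L}$ we have $v^{\mathsf T}\Sigma v\le2T_1+4L$ and $\|\Sigma v\|^2\le2T_2+4L$.

Multiplying the first and third conditions in (4.1) gives $n\rho^2\gamma^2\ge CL$. Together with the second, this yields $2T_1+4L\le n\rho\gamma^2/4$. So on these events,
$$
\gamma t_0-\widehat\tau=\frac{\gamma B_0-v^{\mathsf T}\Sigma v/n}{R_0}\ge s:=\frac{\sqrt n\rho\gamma^2}{8\sqrt{T_2+L}} .
$$
By (4.1) and (C.2), $s^2\ge4\log(e/\beta)$ and $\beta ns^2\ge4L$.

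*Step 2: few predicted labels are wrong.* Condition on $(\mathcal W,v)$ satisfying the bounds of Step 1. If $i\in J$, then $t_0a_i+\xi_ih_i<0$, so $\xi_i(\zeta_i-\bar\zeta)<-s$.

Let $j=\lceil\beta n\rceil$. For a fixed set $A$ of size $j$, the sum $\sum_{i\in A}\xi_i(\zeta_i-\bar\zeta)$ is centered Gaussian with variance at most $j$. Hence
$$
\mathbb P(|J|\ge j\mid\mathcal W,v)\le(e/\beta)^je^{-js^2/2}\le e^{-js^2/4}\le e^{-L}.
$$

*Step 3: their effect is small.* Suppose that $|J|\le\beta n$. By Cauchy–Schwarz, $\frac1n\sum_{i\in J}a_i\le\gamma\sqrt{6\beta}$. For small $c_1$, Step 1 then gives
$$
\bar\ell\ge\tfrac14,\qquad\big|B_\omega/\sqrt{\bar\ell}-r_\omega m\big|\le\tfrac\delta2r_\omega m. \tag{C.3}
$$
Let $Q=\frac{2\omega}n\sum_{i\in J}\xi_iz_i$. There are at most $(e/\beta)^{\beta n}$ sets $A$ of size at most $\beta n$. Apply (F1) to $\Sigma\sum_{i\in A}\xi_iz_i$ for each of them. Outside an event of probability $e^{-L}$,
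$$
\|\Sigma Q\|^2\le\frac{4\beta}n\big(2T_2+4L+4\beta n\log(e/\beta)\big)\le16\beta\Big(\frac{T_2+L}n+1\Big)\le\frac{48c_1\gamma^4}{\delta^2L}.
$$
The test vector $z$ is independent of $Q$. So, outside a further event of probability $2e^{-L}$,
$$
|z^{\mathsf T}\Sigma Q|\le\sqrt{2L}\,\|\Sigma Q\|\le\delta\gamma^2/8. \tag{C.4}
$$

*Step 4: conclusion.* We can write $\frac1n\sum_i\ell_i\xi_iz_i=\sqrt{\bar\ell/n}\,g$, where $g$ is standard Gaussian and independent of the test point. By (C.1), the test margin divided by $\sqrt{\bar\ell}$ is
$$
\frac{aB_\omega}{\sqrt{\bar\ell}}+\frac{z^{\mathsf T}\Sigma g}{\sqrt n}-\frac{z^{\mathsf T}\Sigma Q}{\sqrt{\bar\ell}} .
$$
By (C.3), (C.4) and $r_\omega ma\ge\gamma^2/2$, it lies between the two numbers $(1\pm\delta)r_\omega ma+z^{\mathsf T}\Sigma g/\sqrt n$. The exceptional events have total probability at most $7e^{-L}$. ∎

**Proof of Corollary 4.4.** Note that $r_\omega\ge1-p\ge(1+p_0)\rho$. Choose $\delta\le\min\{1/2,\,1/(4C_0+1)\}$ with $(1-\delta)(1+p_0)\ge(1+\delta)^2$. Put $\mathcal E=\mathcal E(\rho)$ and $L=\mathcal E/\delta\le\mathcal E(1)/\delta$. Then
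$$
n\rho^2\gamma^4\ge\mathcal E\max(T_2,\mathcal E)\ge\tfrac\delta2\mathcal E(T_2+L),\qquad
\log(e+L/\gamma^4)\le\log(e+\mathcal E/\delta)+2\log(e+\gamma^{-2}).
$$
So (4.2), with a large enough constant, implies (4.1). It also implies $4/\sqrt n\le\delta\rho$. By Theorem 4.2 and Lemma 4.1,
$$
\mathsf{err}(\widehat\theta_0)\ge\tfrac12\Psi((1+\delta)\rho)\ge\tfrac12e^{-4C_0\mathcal E}.
$$
Theorem 4.3 and Lemma 4.1 now give
$$
\mathsf{err}(\widehat\theta_\omega)\le\Psi((1+\delta)^2\rho)+7e^{-L}\le\big(4e^{-c_0\delta\mathcal E}+14e^{-\mathcal E}\big)\mathsf{err}(\widehat\theta_0).
$$
Since $\mathcal E\ge C$, the last factor is at most $e^{-\mathcal E/C}$ for large $C$. ∎

## D. Proof of Theorem 4.7

We now rescale so that $\bar\lambda=1$. Then $T_1=T_2=:T$, $\gamma^2=\Gamma$ and $\lambda_{\max}=\chi$.

All limits below are along sequences of instances with $n\to\infty$, with $\omega$ and the law of $u$ fixed, and with $\gamma$ and the eigenvalues of $\Sigma$ in a fixed compact subset of $(0,\infty)$. The parameters $k$ and $\rho$ vary freely. Thus $T\asymp k$ and $w\asymp\rho$. Define
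$$
\tau=\sqrt{T/n},\qquad t=w/\tau,\qquad\chi_3=T_3/T\le\chi,\qquad\chi_4=T_4/T\le\chi^2,\qquad\nu=\chi_3-1+\omega .
$$
We use three lemmas, which are proved after the theorem.

**Lemma D.1.** *If $\tau\to\infty$, there are numbers $\pi_n>0$ such that*
$$
\mathsf{err}(\widehat\theta_0)-\mathsf{err}(\widehat\theta_\omega)=\pi_n(\mathcal D+o(1)),\qquad
\mathcal D:=\frac1w\mathbb E\big[(-W-\nu w)e^{-wW}\big].
$$

**Lemma D.2.** *Suppose that $k\to\infty$ while $\tau$ and $t$ stay bounded. Put*
$$
f=\mathbb E\Phi(-\tau-tW),\qquad b=2\mathbb E\phi(\tau+tW),\qquad\bar B=w-2\omega\mathbb E[W\Phi(-\tau-tW)],
$$
$$
\bar R^2=\tau^2\big(1-4\omega(1-\omega)f\big)+2\omega(1-2\omega f)\tau b\chi_3+\omega^2b^2\chi_4 .
$$
*Then $f\le1/2$, both $b$ and $\bar R$ are bounded away from $0$ and $\infty$, and*
$$
\mathsf{err}(\widehat\theta_0)=F(t)+o(t),\qquad\mathsf{err}(\widehat\theta_\omega)=F(\bar B/\bar R)+o(t).
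$$
*If $t\to0$, then also*
$$
\bar B/t=\tau(1-2\omega\Phi(-\tau))+2\omega\phi(\tau)\mathbb Ea^2+o(1). \tag{D.1}
$$

**Lemma D.3.** *If $k$ and $t$ stay bounded and $\gamma^2\ge\chi+1/2$, then $\mathsf{err}(\widehat\theta_\omega)<\mathsf{err}(\widehat\theta_0)$ for all large $n$.*

**Proof of the theorem.** Condition (4.3) forces $\operatorname{artanh}\rho\le K$, so $p$ is bounded away from zero. Since $\operatorname{artanh}\rho\ge\rho$ and $\tanh s\le s$ for $s\ge0$, it also gives
$$
\gamma^2\ge\chi+\omega+\kappa. \tag{D.2}
$$
Moreover, $wa\ge\rho\gamma^2$, so
$$
\eta(a):=\tanh(wa-\operatorname{artanh}\rho)=\frac{pe^{wa}-(1-p)e^{-wa}}{pe^{wa}+(1-p)e^{-wa}}\ \ge\ (\chi-1+\omega+\kappa)\rho. \tag{D.3}
$$

If the theorem fails, there is a sequence of counterexamples with $n\to\infty$. After passing to a subsequence, one of four cases holds. In each case we show that retraining eventually improves accuracy, which is a contradiction.

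*Case 1: $t\to\infty$.* Then $n\rho^2/T\to\infty$. Hence $\mathcal E(\rho)\to\infty$, $\mathcal E(\rho)=O(\sqrt n\rho)=o(n\rho^2)$ and $n\rho\gamma^2/T\to\infty$. Corollary 4.4 applies.

*Case 2: $\tau\to\infty$.* We have $\mathbb E[-We^{-wW}\mid a]=a\psi(a)$, where $\psi(a)=pe^{wa}-(1-p)e^{-wa}$ is increasing. By (F3) and (D.3),
$$
\mathbb E[-We^{-wW}]\ge m\,\mathbb E[\eta(a)e^{-wW}]\ge(\nu+\kappa)w\,\mathbb Ee^{-wW}.
$$
Jensen's inequality gives $\mathcal D\ge\kappa e^{-w^2}\ge c$, and Lemma D.1 applies.

*Case 3: $k\to\infty$, with $\tau$ and $t$ bounded.* For given $a$, put
$$
f_-=p\Phi(-\tau+ta),\qquad f_+=(1-p)\Phi(-\tau-ta),\qquad b_a=2p\phi(\tau-ta)+2(1-p)\phi(\tau+ta).
$$
Then $f=\mathbb E(f_-+f_+)$, $b=\mathbb Eb_a$ and $\bar B=w+2\omega\mathbb E[a(f_--f_+)]$. Since $f_--f_+$ increases with $a$ and $m/t=\tau/\rho$, (F3) gives
$$
\bar B/t\ge\tau+\frac{2\omega\tau}\rho\mathbb E(f_--f_+).
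$$
Since $(1-2\omega f)^2\le1-4\omega(1-\omega)f$,
$$
\bar R\le\tau\sqrt{1-4\omega(1-\omega)f}+\omega\chi b\le\tau-2\omega(1-\omega)\tau f+\omega\chi b .
$$
Subtracting, we obtain
$$
\frac{\bar B/t-\bar R}\omega\ge\mathbb E\Big[\frac{2\tau}\rho(f_--f_+)+2(1-\omega)\tau(f_-+f_+)\Big]-\chi b. \tag{D.4}
$$

We now use the identity $\Phi(-r)=\phi(r)\int_0^\infty e^{-rs-s^2/2}ds$, valid for all real $r$. Because $t\tau=w$, the two summands of $b_a$ are $b_a(1\pm\eta(a))/2$. Therefore
$$
2(f_--f_+)=b_a\int_0^\infty\big(\sinh(tas)+\eta(a)\cosh(tas)\big)e^{-\tau s-s^2/2}ds,
$$
$$
2(f_-+f_+)=b_a\int_0^\infty\big(\cosh(tas)+\eta(a)\sinh(tas)\big)e^{-\tau s-s^2/2}ds .
$$
We have $\sinh(tas)\ge tas$, $\cosh\ge1$ and $\eta(a)\ge0$. So the bracket in (D.4) is at least
$$
b_a\int_0^\infty\Big(mas+\tau\Big(\frac{\eta(a)}\rho+1-\omega\Big)\Big)e^{-\tau s-s^2/2}ds
\ \ge\ (\chi+\kappa)b_a\int_0^\infty(s+\tau)e^{-\tau s-s^2/2}ds,
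$$
where we used (D.2) and (D.3). The last integral equals $1$.

Hence $\bar B/t-\bar R\ge\omega\kappa b$, and so $\bar B/\bar R\ge(1+c)t$. Since $-F'$ is bounded below on compact sets, Lemma D.2 gives $\mathsf{err}(\widehat\theta_0)-\mathsf{err}(\widehat\theta_\omega)\ge ct-o(t)>0$.

*Case 4: $k$ and $t$ bounded.* Lemma D.3 applies, by (D.2). ∎

### D.1. Reduction to $\rho\ge n^{-1/2}$

Call a function of the data *odd* if it does not depend on $\rho$ and changes sign when all $\xi_i$ are reversed, with the $a_i$ and $z_i$ held fixed. This reversal preserves $I$ and $R_\omega$, and negates $B_\omega$. Since $F(-s)=1-F(s)$, the variable $F(t_\omega)-1/2$ is odd. So is the gain
$$
\Delta:=F(t_0)-F(t_\omega).
$$

Write $\mathbb E_\rho$ to display the noise level, and let $\alpha=\operatorname{artanh}\rho$. The likelihood ratio with respect to $\rho=0$ is $(1-\rho^2)^{n/2}\exp(\alpha\sum_i\xi_i)$. So for odd $X$,
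$$
\mathbb E_\rho X=(1-\rho^2)^{n/2}\,\mathbb E_0\Big[X\sinh\Big(\alpha\sum_i\xi_i\Big)\Big],\qquad
\mathbb E_\rho|X|=(1-\rho^2)^{n/2}\,\mathbb E_0\Big[|X|\cosh\Big(\alpha\sum_i\xi_i\Big)\Big]. \tag{D.5}
$$
Let $\rho\le\rho_1:=n^{-1/2}$ and $\alpha_1=\operatorname{artanh}\rho_1$. Convexity of $\sinh$ and $\operatorname{artanh}$ for nonnegative arguments gives $|\sinh(\alpha s)|\le(\rho/\rho_1)\cosh(\alpha_1s)$. Also, $(1-1/n)^{-n/2}\le2$ for $n\ge2$. Thus
$$
\frac{|\mathbb E_\rho X|}\rho\le2\,\frac{\mathbb E_{\rho_1}|X|}{\rho_1}. \tag{D.6}
$$
The same inequality holds conditionally on $v$.

Consequently, to bound the mean of an odd remainder divided by $\rho$, it suffices to bound its $L^1$ norm divided by $\rho$, after replacing $\rho$ by $\max(\rho,n^{-1/2})$. When $\rho\ge n^{-1/2}$, we have
$$
1/n=O(w^2),\qquad\|B_0\|_{L^r}=O(w)\quad\text{for each fixed }r. \tag{D.7}
$$

Below, $\varsigma=\sqrt{1-1/n}$. Given $v$, each $h_i$ is $\mathcal N(\widehat\tau,\varsigma^2)$, and the vector $h$ is independent of $\mathcal W$.

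### D.2. Proof of Lemma D.1

In Steps 1–4 we assume $\rho\ge n^{-1/2}$.

*Step 1: negligible events.* Let $\delta=n^{-1/4}+\tau^{-1/2}\to0$. Then $\delta^2T\ge\max(\sqrt n\tau^2,n\tau)$. Call $v$ *good* if $|v^{\mathsf T}\Sigma^jv/T_j-1|\le\delta$ for $j=1,2,3$. For good $v$,
$$
R_0=\tau(1+O(\delta)),\qquad\widehat\tau=\tau(1+O(\delta)),\qquad\langle\mathbf e,\Sigma\mathbf e\rangle=\chi_3+O(\delta).
$$
Through Step 4, we condition on a good $v$, and all estimates are uniform in it. Define
$$
q=\mathbb P(h_1<0)=\Phi(-\widehat\tau/\varsigma),\qquad
\mathcal G=\Big\{\|\zeta\|^2\le\delta^2T,\ \ \sum_iW_i^2\le\delta^2T,\ \ \big|\|\Sigma Pv'\|^2-T\big|\le\delta T\Big\}.
$$
Since $\delta^2T\gg n$, Bernstein's inequality bounds both $\mathbb P(\mathcal G^c)$ and the probability that $v$ is not good by $Ce^{-c\delta^2T}$. Eventually $q\ge e^{-\tau^2}$, and $w\ge cn^{-1/2}$. So these probabilities are smaller than every fixed power of $we^{-\tau^2}/\tau\le wq/\tau$.

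*Step 2: the probability of overruling one label.* Define $\Lambda(s)$ by $\mathbb P(h_1<-s)=qe^{-\Lambda(s)}$. By (F2), $|\Lambda'(s)-R_0|\le C(\delta\tau+|s|)$. Also $\Lambda'\ge0$ everywhere, and $\Lambda'(s)\le2R_0$ for $s\le0$. Taking $s=t_0W_1=B_0W_1/R_0$ and writing $\Lambda=\Lambda(s)$, we get
$$
\mathbb P(1\in I\mid\mathcal W)=qe^{-\Lambda},\qquad e^{-\Lambda}\le e^{2|B_0W_1|},\qquad
|\Lambda-B_0W_1|\le C\Big(\delta|B_0W_1|+\frac{B_0^2W_1^2}{\tau^2}\Big). \tag{D.8}
$$
The variables $W_1$ and $\sqrt n(B_0-w)$ have bounded sub-gaussian norms, and
$$
|B_0W_1|\le w|W_1|+\frac{W_1^2+n(B_0-w)^2}{2\sqrt n}.
$$
So $e^{|B_0W_1|}$ is eventually bounded in each fixed $L^r$. By (D.7), (D.8) and Hölder's inequality,
$$
\|e^{-\Lambda}-e^{-B_0W_1}\|_{L^2}=o(w). \tag{D.9}
$$

For $s'\le0$, (F2) gives $\mathbb E[s'-h_1\mid h_1<s']\le1$. Using this with $s'=\min(-t_0W_1,0)$ gives
$$
\mathbb E\big[|h_1|1_{\{1\in I\}}\mid\mathcal W\big]\le(1+|t_0W_1|)\,qe^{-\Lambda}.
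$$
Let $Z=\langle\Sigma\mathbf e,Pv'\rangle$. It is centered Gaussian with bounded variance, and is independent of $(\mathcal W,\zeta)$. Define
$$
Y=\delta\widehat f+\frac1\tau\Big(\widehat f|Z|+\frac1n\sum_{i\in I}|h_i|\Big),\qquad U=B_\omega-B_0=-\frac{2\omega}n\sum_{i\in I}W_i .
$$
Exchangeability and Hölder's inequality now yield
$$
\mathbb E\widehat f=O(q),\qquad\mathbb EY=o(q),\qquad\mathbb E[|B_0|Y]=o(wq),\qquad\mathbb E[|U|B_0^2]=O(w^2q). \tag{D.10}
$$

*Step 3: a second moment.* We claim that
$$
\mathbb EU^2=O(w^2q). \tag{D.11}
$$
Write $W_i1_{\{i\in I\}}=W_i1_{\{h_i<0\}}+D_i$. Then $|D_i|\le|W_i|1_{\{|h_i|\le s_i\}}$, where $s_i=|t_0W_i|$. Since $h$ and $\mathcal W$ are independent,
$$
\mathbb E\Big(\frac1n\sum_iW_i1_{\{h_i<0\}}\Big)^2\le q\Big(w^2+\frac{\mathbb EW^2}n\Big)=O(w^2q).
$$
On $[-s_1,s_1]$, the density of $h_1$ is at most $C\tau qe^{2R_0s_1}$. Hence
$$
\mathbb P(|h_1|\le s_1\mid\mathcal W)\le Cq|B_0W_1|e^{2|B_0W_1|}.
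$$
Given $h_1$, the variable $h_2$ is Gaussian with variance $(n-2)/(n-1)\ge1/2$. So $\mathbb P(|h_2|\le s_2\mid h_1,\mathcal W)\le C|B_0W_2|/\tau$. It follows that
$$
\mathbb E\Big(\frac1n\sum_iD_i\Big)^2\le\frac{\mathbb ED_1^2}n+\mathbb E|D_1D_2|=O(w^2q),
$$
which proves (D.11).

*Step 4: expanding the gain.* On $\mathcal G$ we have $|B_0|,|U|\le2\delta\tau$, and so $t_0=O(\delta)$. Every $i\in I$ satisfies $\widehat\tau\le|\zeta_i-\bar\zeta|+|t_0W_i|$. Squaring and summing gives $\widehat f=O(\delta^2)$. Moreover,
$$
|\widehat b|\le2\delta\tau\sqrt{\widehat f},\qquad\widehat b=2\widehat f\widehat\tau-\frac2n\sum_{i\in I}h_i .
$$
By (A.2), $R_\omega/R_0=1+O(\delta)$.

For a finer estimate, divide the second identity in (A.2) by $R_0$ and expand the squared norm. Its three summands contribute as follows.

- The squares of the first and third total $1-4\omega(1-\omega)\widehat f+O(\delta\widehat f)$.
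- The cross term of the first and second is $4\omega\chi_3\widehat f+O(Y)$.
- The square of the second, and its cross term with the third, are $O(\delta\widehat f)$.
- The cross term of the first and third is $O\big((\widehat f/n)^{1/2}|Z|/\tau\big)$. This is $O(Y)$, since $\widehat f$ is either $0$ or at least $1/n$.

Thus $R_\omega^2/R_0^2=1+4\omega\nu\widehat f+O(Y)$. On $\mathcal G$, the variable $V=R_0/R_\omega-1$ therefore satisfies
$$
V=-2\omega\nu\widehat f+O(Y),\qquad|V|\le C\min(\delta,\widehat f+Y).
$$

Next, $R_0(t_\omega-t_0)=U+B_0V+UV$ and $-F'(s)=m\phi(0)+O(s^2)$. On $\mathcal G$, we also have $t_0^2+t_\omega^2\le C(B_0^2+U^2)/\tau^2=O(\delta^2)$. So the odd variable
$$
X=\frac{R_0\Delta}{m\phi(0)}-\big(U-2\omega\nu B_0\widehat f\big)
$$
satisfies
$$
|X|\le C\Big(|B_0|Y+|UV|+\frac{|U|B_0^2}{\tau^2}+\frac{U^2}\tau\Big)\quad\text{on }\mathcal G .
$$
By Cauchy–Schwarz, (D.10) and (D.11),
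$$
\mathbb E[|UV|1_{\mathcal G}]\le C(\mathbb EU^2)^{1/2}\big(\delta\,\mathbb E(\widehat f+Y)\big)^{1/2}=o(wq).
$$
The other three terms have mean $o(wq)$ by (D.10) and (D.11). On $\mathcal G^c$, we use $\|X\|_{L^2}=O(\tau)$, Cauchy–Schwarz and Step 1. Altogether, $\mathbb E|X|=o(wq)$.

*Step 5: conclusion for all $\rho$.* By exchangeability,
$$
\mathbb E[U-2\omega\nu B_0\widehat f\mid v]=2\omega q\,\mathbb E[(-W_1-\nu B_0)e^{-\Lambda}\mid v].
$$
Consider the three odd remainders
$$
X,\qquad(W_1+\nu B_0)(e^{-\Lambda}-e^{-B_0W_1}),\qquad\Delta1_{\{v\text{ not good}\}} .
$$
They are controlled by Step 4, (D.9) and Step 1, respectively. By (D.6), the resulting bounds on their means hold for all $\rho$. Therefore
$$
\mathbb E\Delta=\pi_n\Big(\frac1w\mathbb E\big[(-W_1-\nu B_0)e^{-B_0W_1}\big]+o(1)\Big),\qquad
\pi_n=2\omega m\phi(0)\,w\,\mathbb E\Big[\frac q{R_0}1_{\{v\text{ good}\}}\Big].
$$

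It remains to replace $B_0$ by $w$. It suffices to treat subsequences on which $\rho$ converges. If the limit is positive, use $B_0-w\to0$ and the moment bounds of Step 2. If the limit is zero, write
$$
(-W_1-\nu B_0)e^{-B_0W_1}=-W_1-\nu B_0+B_0W_1^2+X' .
$$
The remainder $X'$ is odd, and $\mathbb E|X'|=O(w^2)$ when $\rho\ge n^{-1/2}$. So $\mathbb EX'=o(w)$ by (D.6). Also,
$$
\mathbb E[B_0W_1^2]=\tfrac{n-1}nw\,\mathbb Ea^2+\tfrac\rho n\mathbb Ea^3=w(\mathbb Ea^2+o(1)). \tag{D.12}
$$
The normalized expectation is thus $\mathbb Ea^2-1-\nu+o(1)$. Taylor expansion gives the same value for $\mathcal D$. ∎

### D.3. Proof of Lemma D.2

Given $a$, the variable $W$ is positive with probability at least $1/2$. So $f\le\mathbb E\Phi(-tW)\le1/2$, and all terms of $\bar R^2$ are nonnegative. Since $\tau$ and $t$ are bounded, $b\ge c$. Hence $c\le\bar R\le C$. Taylor expansion in $t$, with $w=t\tau$, gives (D.1) and $\bar B=O(t)$.

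*Step 1: concentration.* Here $k=O(n)$. For each fixed $j$, the ratio $v^{\mathsf T}\Sigma^jv/T_j$ is $1+O(k^{-1/2})$ in each fixed $L^r$. Its negative moments are eventually bounded, by comparison with $\|v\|^2/k$. Also, $\|B_0-w\|_{L^r}/\tau=O(k^{-1/2})$. Consequently,
$$
\tau/R_0-1,\qquad R_0-\tau,\qquad\widehat\tau-\tau,\qquad t_0-t,\qquad\bar\zeta
$$
are all $O(k^{-1/2})$ in each fixed $L^r$.

The set $I$ consists of the indices for which $(W_i,\zeta_i)$ lies in the half-plane $\{\zeta+r+sW<0\}$, with $(r,s)=(\widehat\tau-\bar\zeta,t_0)$. For fixed $(r,s)$, the expectations of $1$, $-2\zeta$ and $W$ restricted to this half-plane are
$$
\mathbb E\Phi(-r-sW),\qquad2\mathbb E\phi(r+sW),\qquad\mathbb E[W\Phi(-r-sW)].
$$
These functions of $(r,s)$ are uniformly Lipschitz. So (F4) shows that $\widehat f-f$, $\widehat b-b$ and $B_\omega-\bar B$ are $O(k^{-1/2})$ in $L^2$.

The same bound holds for the remaining quantities in the squared norm of (A.2):
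$$
\langle\mathbf e,\Sigma\mathbf e\rangle-\chi_3,\quad\|\Sigma\mathbf e\|^2-\chi_4,\quad\frac{\|\Sigma Pv'\|^2}n-\tau^2,\quad\frac{\langle\mathbf e,\Sigma Pv'\rangle}{\sqrt n},\quad\frac{\langle\Sigma\mathbf e,\Sigma Pv'\rangle}{\sqrt n}.
$$
By Chebyshev's inequality and uniform continuity on compact sets,
$$
\mathbb P(|R_\omega-\bar R|>\delta)=O(1/k)\quad\text{for each fixed }\delta>0. \tag{D.13}
$$
If $t$ is bounded away from zero, the lemma follows from (A.1) and bounded convergence. By passing to subsequences, we may now assume $t\to0$.

*Step 2: linearization.* Let $R^\circ$ be the value of $\bar R$ at $t=0$. It does not depend on $\rho$, and $\bar R-R^\circ\to0$. Consider the odd variables
$$
X_0=F(t_0)-\tfrac12+m\phi(0)\frac{B_0}\tau,\qquad X_1=F(t_\omega)-\tfrac12+m\phi(0)\frac{B_\omega}{R^\circ},
$$
$$
X_2=W_1\Phi\Big(-\frac{\widehat\tau+t_0W_1}\varsigma\Big)-W_1\Phi\Big(-\frac{\widehat\tau}\varsigma\Big)+\phi(\tau)\frac{B_0W_1^2}\tau .
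$$
We claim that each has mean $o(t)$. By (D.6), it suffices to bound their $L^1$ norms after replacing $\rho$ by $\max(\rho,n^{-1/2})$. After this replacement we still have $t\to0$, and now $k^{-1/2}=O(t)$.

In each fixed $L^r$, we then have $t_0=O(t)$ and $t_0-B_0/\tau=o(t)$. Taylor expansion gives the claim for $X_0$ and $X_2$.

For $X_1$, Step 1 gives $\|B_\omega\|_{L^2}=O(t)$. Fix a small $\delta>0$. On the event $|R_\omega-R^\circ|\le\delta$, we have $|X_1|\le C(\delta|B_\omega|+B_\omega^2)$. Elsewhere $|X_1|\le C(1+|B_\omega|)$, which contributes $O(1/k+t/\sqrt k)=o(t)$ by (D.13). Hence $\limsup\mathbb E|X_1|/t\le C\delta$. Letting $\delta\to0$ proves the claim.

*Step 3: conclusion.* Conditioning on $(\mathcal W,v)$ gives
$$
\mathbb EB_\omega=w-2\omega\,\mathbb E\Big[W_1\Phi\Big(-\frac{\widehat\tau+t_0W_1}\varsigma\Big)\Big].
$$
By the claim for $X_2$, (D.12) and (D.1), this equals $\bar B+o(t)$. The claim for $X_1$ then gives
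$$
\mathsf{err}(\widehat\theta_\omega)=\tfrac12-m\phi(0)\bar B/\bar R+o(t)=F(\bar B/\bar R)+o(t).
$$
The claim for $X_0$ gives $\mathsf{err}(\widehat\theta_0)=F(t)+o(t)$ in the same way. ∎

### D.4. Proof of Lemma D.3

Here $\sqrt n\rho$ is bounded. It suffices to treat subsequences on which $k$ is constant, $\Sigma$ and $\gamma$ converge, and $\sqrt n\rho\to\sigma\ge0$.

The variable $t_0=\sqrt nB_0/\|\Sigma v\|$ is tight, while $B_0,R_0,\widehat\tau$ and $\bar\zeta$ tend to zero in probability. Apply (F4) as in the preceding proof, together with (A.2). This gives
$$
B_\omega=\omega M(t_0)+o_{\mathbb P}(1),\qquad R_\omega=\omega N(t_0)\|\Sigma\mathbf e\|+o_{\mathbb P}(1),
$$
where $M(s)=\mathbb E[a(2\Phi(sa)-1)]$ and $N(s)=2\mathbb E\phi(sa)$. Define
$$
\Delta^\circ=F(t_0)-F\Big(\frac{M(t_0)}{N(t_0)\|\Sigma\mathbf e\|}\Big).
$$
Then $\Delta-\Delta^\circ$ is odd, bounded and tends to zero in probability. This remains true with $\max(\rho,n^{-1/2})$ in place of $\rho$. So (D.6) gives $\mathbb E(\Delta-\Delta^\circ)=o(\sqrt n\rho)$.

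For $s>0$, the inequality $2\Phi(sa)-1\ge2sa\phi(sa)$ gives $M(s)/N(s)\ge\gamma^2s$. Also, $\|\Sigma\mathbf e\|\le\chi\le\gamma^2-1/2$. Thus $\Delta^\circ$ is a bounded function of $(\sqrt nB_0,v)$, continuous for $v\neq0$, with the same strict sign as its first argument. This also holds at the limiting values of $\Sigma$ and $\gamma$.

Under $\mathbb E_0$, the pair $(n^{-1/2}\sum_i\xi_i,\sqrt nB_0)$ converges in law to a centered Gaussian pair $(Z_1,Z_2)$, independent of $v$, with covariance $\lim m>0$. Hoeffding's inequality supplies uniform integrability in (D.5), so
$$
\frac{\mathbb E_\rho\Delta^\circ}{\sqrt n\rho}\longrightarrow e^{-\sigma^2/2}\,\mathbb E\Big[\frac{\sinh(\sigma Z_1)}\sigma\,\Delta^\circ(Z_2,v)\Big].
$$
For $\sigma=0$, the fraction inside the expectation means $Z_1$. Its conditional mean given $Z_2$ has the sign of $Z_2$, so the limit is positive. Hence $\mathbb E\Delta>0$ for large $n$. ∎

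## E. Proof of Theorem 4.8

Rescale so that $\lambda=1$. Then $T=k$, $\chi_3=\chi_4=1$ and $\nu=\omega$.

**Part (i).** First take $u\equiv0$, so that $a=m=\gamma$ and $w=\rho\gamma$. The identity in (D.3) gives
$$
\mathcal D=\Big(\frac{\tanh(\rho\Gamma-\operatorname{artanh}\rho)}\rho-\omega\Big)\mathbb Ee^{-wW},
$$
which is negative because $\Gamma<\Gamma_\omega(\rho)$.

To meet the stated normalization, let $M>1$, and let $u$ equal $M$ with probability $\pi$ and $1/M$ otherwise. The norm $\|u\|_{\psi_2}$ is continuous in $\pi$, because its defining supremum may be restricted to $q\in[1,M^4]$. So some $\pi$ makes it equal to $1$. Then $\pi\le1/M$, since $\mathbb Eu\le1$.

As $M\to\infty$, these variables tend to zero in probability and are uniformly sub-gaussian. So $\mathcal D$ tends to its value at $u\equiv0$. Fix $M$ large enough that $\mathcal D<0$.

If no constant $C$ worked for this law, there would be counterexamples with $n\to\infty$ and $d/n\to\infty$. This contradicts Lemma D.1.

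**Part (ii).** The assumption says that $\mathbb Ea^2<1$. If no $C$ worked, there would be counterexamples with $n,k\to\infty$, $\rho\to0$ and $t\to0$. Pass to a subsequence on which $\tau$ tends to infinity or stays bounded.

If $\tau\to\infty$, then $\mathcal D\to\mathbb Ea^2-1-\omega<0$. Lemma D.1 shows that retraining eventually hurts.

If $\tau$ is bounded, then $\bar R\ge\tau(1-2\omega f)+\omega b$. By (D.1),
$$
\bar B/t-\bar R\le2\omega\phi(\tau)(\mathbb Ea^2-1)+o(1)\le-c .
$$
So $\bar B/\bar R\le(1-c)t$, and Lemma D.2 again shows that retraining eventually hurts. Both cases give a contradiction. ∎
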